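# Rotation numbers and the nonmonotonicity index of the backtracking gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotonicity index of a line search method is the fraction of its steps that the Armijo rule would reject. Krejić and Krklec Jerinkić introduced it as an experimental statistic. We ask what it converges to. The gradient method is considered, with backtracking from the unit step by a factor $\beta\ge1/2$ and a small decrease term. The iterates are assumed to approach a nondegenerate minimizer, with errors that do not become orthogonal to the dominant eigenspace of the Hessian. The largest eigenvalue $L>2$ must lie in explicit intervals, which cover 52% of the logarithmic scale for $\beta=1/2$ and a share tending to one as $\beta\to1$.

Under these conditions the index converges to an explicit rotation number for slowly decaying tolerances and for the arithmetic mean rule. For generic quadratics we also find its limit under the max rule and the average rule, if their memory exceeds a threshold independent of the dimension and of the condition number $\kappa$. These limits give the exact convergence rates. Averaging with weight $\gamma$ needs of order $\kappa+1/(1-\gamma)$ iterations per digit. The max rule with memory $M$ needs of order $\kappa+M^2$, for most such $L$ and for $M$ at most of the order of the reciprocal Armijo constant.

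**Key words:** nonmonotone line search, nonmonotonicity index, rotation number, Farey fractions, rate of convergence

## 1 Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x), \tag{1}$$

where $f$ is smooth, for instance an average over a fixed sample. Krejić and Krklec Jerinkić [8] solve such problems by combining a variable sample size with a nonmonotone line search. Their framework contains the max rule of [6], the average rule of [12] and the summable tolerances of [11]. They prove that the sample size eventually stays maximal, so the last phase of their method is a deterministic iteration for (1).

To compare the rules, they define the *nonmonotonicity index* $\mu_k=s_k/k$, where $s_k$ counts those of the first $k$ steps that violate the Armijo condition. For the negative gradient direction their nonmonotone rules give values between 0.34 and 0.49. They conjecture that a high index is harmful, and remark that a broad comparison of nonmonotone rules is missing. This suggests a question: does $\mu_k$ converge, and what does its limit say about the rule and about the speed of the method?

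We know of no theoretical study of the index. The R-linear convergence theorems in [2], [8], [12] and the complexity results in [5] bound the error from above, so they cannot show that one rule is slower than another. Akaike [1] described the limiting behaviour of the gradient method on quadratics, but with exact line search. The closest recent work is [3], where nonmonotone searches are observed to exceed the stability limit $2/L$ repeatedly and lower bounds on their steps are proved. The frequency of such steps is not determined there.

We answer the question for the negative gradient direction. Assumptions A1–A4 below require a nondegenerate minimizer, a nondegenerate approach to it, $\beta\ge1/2$, a small decrease term and $L$ in explicit intervals. Under them, for slowly decaying tolerances or sufficiently long memory, we prove

$$\frac1k\ln\big(f(x_k)-f(x^*)\big)=-W(\omega-\mu_k)+o(1), \tag{2}$$

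where $W>0$ and $\omega\in(0,1)$ depend only on $L$ and $\beta$. In this setting (2) is an exact form of the conjecture from [8]: the speed is a decreasing affine function of the index.

Tolerances and the arithmetic mean drive the index to $\omega$. On generic quadratics the max rule drives it to a best rational approximation of $\omega$ with denominator at most $M$, and the average rule to the point where an explicit series crosses a given level. In both cases the limit is replaced by a number determined by the small eigenvalues, if that number is larger. The series is of the Hecke–Mahler type used by Laurent and Nogueira [10] for rotation numbers of piecewise affine maps.

The method is defined in the following section. In Section 3 we prove that only two step sizes occur in the long run, in any dimension. Section 4 contains the limits and rates, and shows that the restriction on $L$ cannot be dropped. An example is evaluated in Section 5.

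## 2 The algorithm

The objective function is fixed, and the memory of the line search starts at $x_0$. A step size $\alpha$ is acceptable if

$$f(x_k-\alpha\nabla f(x_k))\le\tilde C_k+\varepsilon_k-\alpha\,d(\alpha)\|\nabla f(x_k)\|^2. \tag{3}$$

Here either $d(\alpha)\equiv\eta$, where $\eta\in(0,1)$ is the Armijo constant, or $d(\alpha)=\alpha$. Write $f_k=f(x_k)$. The reference value is either

$$\tilde C_k=\max\{f_{k-i}:0\le i\le\min\{k,M-1\}\} \tag{4}$$

or

$$\tilde C_k=\max\{C_k,f_k\},\qquad C_k=\frac1{Q_k}\sum_{i=0}^k\gamma^if_{k-i},\qquad Q_k=\sum_{i=0}^k\gamma^i. \tag{5}$$

**ALGORITHM 1.**

**S0** Choose $x_0$, $\beta\in(0,1)$ and the parameters of (3). Set $k=0$.

**S1** Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ that satisfies (3).

**S2** Set $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$, increase $k$ by one and return to S1.

Four types of rules are distinguished.

- **(R1) Tolerance rules.** Either (4), or (5) with $0<\gamma<1$, is used. The sequence $\varepsilon_k$ is positive, nonincreasing and summable, and $\varepsilon_{k+1}/\varepsilon_k\to1$.
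- **(R2) Mean rule.** This is (5) with $\gamma=1$ and $\varepsilon_k=0$.
- **(R3) Max rule.** This is (4) with $\varepsilon_k=0$.
- **(R4) Average rule.** This is (5) with $0<\gamma<1$ and $\varepsilon_k=0$.

The rules B2, B3 and B5 tested in [8] are of type R1, while B4 is of type R3 and B6 of type R4. The Armijo rule is R3 with $M=1$ and $d\equiv\eta$.

**A 1.** *The function $f\in C^1(\mathbb R^n)$ is $C^2$ near a stationary point $x^*$. The Hessian $H=\nabla^2f(x^*)$ is positive definite, with spectrum $\Lambda$ and largest eigenvalue $L>2$. If $h_0$ is the largest power of $\beta$ with $h_0L<2$, then $t=h_0L$ satisfies $t\ne1$ and $t<2-2\max\{\eta,d(h_0)\}$.*

We normalize $f(x^*)=0$ and put $T_k=\tilde C_k+\varepsilon_k\ge f_k$. If $\varepsilon_k=0$, then $T_k$ is nonincreasing, and $T_k=C_k$ under R2 and R4. For $j\ge0$ define

$$h_j=h_0\beta^{-j},\qquad a_j(\lambda)=(1-h_j\lambda)^2,\qquad b_j(\lambda)=a_j(\lambda)+2h_j\lambda\,d(h_j),$$

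and write $a_j=a_j(L)$, $b_j=b_j(L)$. Then $0<a_0<1\le a_1<a_2<\cdots$. The constants in (2) are

$$W=\ln\frac{a_1}{a_0},\qquad\omega=\frac1W\ln\frac1{a_0},$$

so that $a_0=e^{-W\omega}$ and $a_1=e^{W(1-\omega)}$.

Let $P_\lambda$ be the spectral projections of $H$, and set

$$e_k(\lambda)=\tfrac\lambda2\|P_\lambda(x_k-x^*)\|^2,\qquad u_k=e_k(L).$$

**A 2.** *We have $x_k\to x^*$, $x_k\ne x^*$ and $\limsup_k u_k/f_k>0$.*

Under A1–A2, Taylor's formula gives

$$f_k=\sum_\lambda e_k(\lambda)+o(f_k),\qquad e_{k+1}(\lambda)=(1-\alpha_k\lambda)^2e_k(\lambda)+o(f_k), \tag{6}$$

and the test (3) for $\alpha=h_j$ takes the form

$$\sum_\lambda b_j(\lambda)e_k(\lambda)+o(f_k)\le T_k. \tag{7}$$

By A1, $b_0(\lambda)<1$ on $(0,L]$. Thus for large $k$ the step $h_0$ passes (3), and likewise the Armijo test. Hence $\alpha_k=h_{j_k}$ with $j_k\ge0$. We call the step *short* if $j_k=0$ and *long* otherwise. For quadratic $f$ all of this holds from $k=0$, without A2 and without error terms.

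Below, $A\asymp B$ means that $A/B$ lies between two positive constants. The recursions in the next proof follow [8, Theorem 4.3].

**Lemma 2.1.** *Suppose that A1 holds, and that either A2 holds or $f$ is quadratic with $u_0>0$. Then*

$$T_{k+1}-f_{k+1}\le T_k-f_k+(f_k-f_{k+1})^+ \tag{8}$$

*and $T_k\to0$. Moreover, $T_k\asymp\varepsilon_k$ under R1, and $T_{k+1}/T_k\to1$ under R2.*

*Proof.* Both (4) and (5) satisfy $\tilde C_{k+1}\le\max\{\tilde C_k,f_{k+1}\}$. This gives (8), and also $T_{k+1}\le T_k+\varepsilon_k$.

For large $k$ we have $\alpha_k\ge h_0$ and $f_{k+1}=O(\|\nabla f(x_k)\|^2)$. Hence (3) yields $f_{k+1}\le\theta T_k$ with a constant $\theta<1$. For (4) and (5), respectively, we obtain

$$T_{k+M}\le\theta T_k+M\varepsilon_k,\qquad T_{k+1}\le\Big(1-\frac{1-\theta}{Q_{k+1}}\Big)T_k+\varepsilon_k.$$

Here $Q_k\le1/(1-\gamma)$ if $\gamma<1$, and $Q_k=k+1$ if $\gamma=1$. Thus $T_k\to0$ in all cases. Under R1, division by $\varepsilon_k$ shows that $T_k/\varepsilon_k$ is bounded, and $T_k\ge\varepsilon_k$ for large $k$. Under R2, eventually $\frac{k+1}{k+2}T_k\le T_{k+1}\le T_k$. ■

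On quadratics, $\omega$ bounds the index for all four types of rules.

**Lemma 2.2.** *Suppose that A1 holds and $f$ is quadratic with $u_0>0$. Then $f_k\ge u_0e^{-Wk(\omega-\mu_k)}$ for every $k\ge1$, and $\limsup_k\mu_k\le\omega$.*

*Proof.* Every step multiplies $u_k$ by at least $a_0$. A step that violates the Armijo condition is long, and multiplies $u_k$ by at least $a_1$. Therefore $f_k\ge u_0a_0^{k-s_k}a_1^{s_k}$. The second claim follows since $f_k$ is bounded. ■

## 3 Reduction to two step sizes

The following assumption is our restriction on $L$.

**A 3.** *We have $\beta\ge1/2$ and $a_0a_2>a_1$.*

With $\tau=h_1L\in[2,2/\beta)$, the second condition reads

$$(\tau-1)(\tau-2)>\tau(1-\beta)^2/\beta.$$

In particular $a_1>1$. For $\beta=1/2$ it means $t>(7+\sqrt{17})/8\approx1.39$, which holds on 52% of the logarithmic scale of $L$. In general it holds for $\tau>2+2(1-\beta)^2/\beta$, so the excluded share is at most $(1-\beta)/\beta$.

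We also need the decrease term to be small.

**A 4.** *We have $d(h_1)<1/3$, and $B=(b_1-1)/(1-3d(h_1))$ satisfies*

$$a_0b_2>b_1,\qquad a_0b_3>1+(1+\beta^{-2})B,\qquad B\le(a_1-1)(1+B).$$

**Lemma 3.1.** *Assumption A3 implies $t>4/3$. It implies A4 whenever $d(h_1)$ is below a positive bound depending only on $\beta$ and $t$.*

*Proof.* By A3,

$$t-1>\frac{\tau-1}{\tau/\beta-1}\ge\frac{\tau-1}{2\tau-1}\ge\frac13.$$

For the second claim it suffices to verify A4 strictly with $d=0$. Only the middle inequality, $a_0a_3>1+(1+\beta^{-2})(a_1-1)$, needs an argument.

If $a_1\le\beta^{-2}$, it follows from $a_0a_3>a_1a_3/a_2>\beta^{-2}a_1$. If $a_1>\beta^{-2}$, then $\beta\tau>1+\beta$, so $\sqrt{a_0}>\beta^2(\tau-1)$. Since $\sqrt{a_3}>\beta^{-2}(\tau-1)$, we get $a_0a_3>a_1^2=1+(1+a_1)(a_1-1)$, which suffices. ■

For the values $\beta=1/2$ and $\eta=10^{-4}$ from [8], the numerical conditions in A1, A3 and A4 hold whenever $1.4\le t\le1.99$, provided that $L\ge1000$ if $d(\alpha)=\alpha$. Indeed, in this range $a_0a_2\ge1.04a_1$, $a_0a_3\ge5.13a_1$, $b_1\le1.01a_1$ and $d(h_1)\le0.004$.

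Call $\lambda\in\Lambda$ *low* if $h_0\lambda\le2-t$. The remaining eigenvalues below $L$ are *intermediate*. Let $\ell_k$ and $v_k$ be the sums of $e_k(\lambda)$ over the low and the intermediate eigenvalues, respectively.

For low $\lambda$, Lemma 3.1 gives $h_0\lambda<2/3$, $h_1\lambda<4/3$ and $\lambda<L/2$. Consequently

$$0<1-a_0(\lambda)\le1-a_1(\lambda),\qquad1-b_1(\lambda)\ge(1-3d(h_1))(1-a_1(\lambda))>0. \tag{9}$$

For every $\lambda$, concavity of $\alpha\mapsto1-(1-\alpha\lambda)^2$ gives

$$1-a_j(\lambda)\le\beta^{1-j}(1-a_1(\lambda)),\qquad j\ge1. \tag{10}$$

Finally, there is $\rho<1$ such that

$$a_j(\lambda)\le\rho a_j\quad\text{for }\lambda\in\Lambda\setminus\{L\},\ h_j\le1,\quad\text{unless }j=0\text{ and }\lambda\text{ is low}. \tag{11}$$

**Lemma 3.2.** *Suppose that A1–A4 hold. Then $f_k=O(u_k)$ and $v_k=o(u_k)$. If $f$ is quadratic and $u_0>0$, then A2 follows from A1, A3 and A4.*

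*Proof.* Put $V_k=v_k/u_k$ and $Y_k=\ell_k/u_k$. By A2 there is $K_1>0$ such that $V_k+Y_k\le K_1$ infinitely often. While $(V_k,Y_k)$ lies in a fixed bounded set, the errors in (6) and (7) are $o(u_k)$. Then (11) gives $V_{k+1}\le\rho V_k+o(1)$ at every step, and $Y_{k+1}\le\rho Y_k+o(1)$ at long steps.

At a short step $h_1$ was rejected. Since $T_k\ge f_k$,

$$\sum_{\lambda\text{ low}}(1-b_1(\lambda))e_k(\lambda)\le b_1(u_k+v_k)+o(u_k).$$

By (9), $Y_{k+1}\le c(1+V_k)+o(1)$, where $c$ depends only on $\Lambda$ and the line search. Hence the set

$$V\le K_1,\qquad Y\le K_1+1+c(1+K_1)$$

is invariant for large $k$, and the sequence enters it. Both estimates follow.

For a quadratic there are no error terms, so the argument applies from $k=0$ with $K_1>V_0+Y_0$. Convergence follows from Lemma 2.1. ■

From now on all errors in (6) and (7) are $o(u_k)$, and $u_{k+1}/u_k=a_{j_k}+o(1)$. We measure the room left by the rule and the influence of the low eigenvalues by

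$$y_k=\frac{T_k-f_k}{u_k},\qquad z_k=\frac1{u_k}\sum_{\lambda\text{ low}}(1-a_1(\lambda))e_k(\lambda).$$

Put $c_1=(1+B)/a_0$ and $\delta=\min\{(a_0b_2-b_1)/3,\ a_1-1\}>0$.

**Lemma 3.3.** *Suppose that A1–A4 hold. Then $\limsup_k\max\{y_k,z_k\}\le c_1$, and $j_k\le2$ for large $k$. If $\limsup_kz_k<\delta$, then for large $k$ we have $j_k\le1$ and every long step increases $f$.*

*Proof.* Short steps occur infinitely often, since otherwise $u_k$ would eventually increase. Let step $k$ be short. The rejection of $h_1$ and (9) give $y_k+(1-3d(h_1))z_k\le b_1-1+o(1)$. Thus

$$y_k\le b_1-1+o(1),\qquad y_k+z_k\le B+o(1). \tag{12}$$

Moreover, $f_k-f_{k+1}\le(1-a_0+z_k+o(1))u_k$ by (9). Using (8), we obtain for $l=k+1$

$$1+y_l\le\frac{1+y_k+z_k}{a_0}+o(1),\qquad z_l\le\frac{z_k}{a_0}+o(1). \tag{13}$$

We claim that (13) persists, with uniform error terms, up to and including the index of the next short step. Let step $l$ be long, with $j_l=j$. Then $z_{l+1}\le\rho z_l+o(1)$, so the second inequality persists. By (10), applied to the low eigenvalues and then to $L$,

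$$\frac{f_l-f_{l+1}}{u_l}\le\beta^{1-j}z_l-(a_j-1)+o(1)\le(a-1)\Big(\frac{z_l}{a_1-1}-1+o(1)\Big),$$

where $a=u_{l+1}/u_l=a_j+o(1)>1$. By (8), $y_{l+1}$ is at most a convex combination of $y_l$ and the positive part of the last bracket. Hence

$$1+y_{l+1}\le\max\Big\{1+y_l,\ \frac{z_k}{a_0(a_1-1)}+o(1)\Big\}.$$

The last inequality of A4 and (12) give $z_k/(a_1-1)\le1+z_k+o(1)$. This proves the claim, and with it the bound $c_1$.

Now suppose that $j_l\ge j\ge1$, and let $k$ be the last short step before $l$. The sum in (7) is convex in the step size and equals $f_l+o(u_l)$ at step size zero. So (7) holds at iteration $l$ for $h_j$ as well. By (10), $b_j\le1+y_l+\beta^{1-j}z_l+o(1)$, and (13) yields

$$a_0b_j\le1+y_k+(1+\beta^{1-j})z_k+o(1). \tag{14}$$

For $j=3$ this contradicts (12) and A4. For $j=2$ it gives $a_0b_2\le b_1+3z_k+o(1)$, which is impossible for large $k$ if $\limsup z_k<\delta$. In that case a long step satisfies $f_{l+1}-f_l=(a_1-1-z_l+o(1))u_l>0$. ■

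The next lemma shows that memory makes $z_k$ small, however badly the problem is conditioned.

**Lemma 3.4.** *Suppose that A1–A4 hold. Under R1 and R2, $z_k\to0$. There are $M_0$ and $\gamma_0\in[1/2,1)$, depending only on $c_1$ and $\delta$, such that $\limsup z_k<\delta$ under R3 with $M\ge M_0$ and under R4 with $\gamma\ge\gamma_0$.*

*Proof.* Split the low eigenvalues into $\Lambda_1$, where $h_0\lambda\le0.45$, and the remaining set $\Lambda_2$. Put $w_k=\sum_{\Lambda_1}e_k(\lambda)$. By Lemma 3.3 only $j\le2$ needs to be considered.

For $\lambda\in\Lambda_1$ we have $h_j\lambda\le1.8$, so $1-a_j(\lambda)\ge0.2h_0\lambda\ge(1-a_1(\lambda))/20$. Since $(1-x)^{-i}\ge1+ix$ on $[0,1)$, for every fixed $i$

$$w_{k-i}-w_k\ge\frac i{20}\sum_{\Lambda_1}(1-a_1(\lambda))e_k(\lambda)-o(u_k). \tag{15}$$

For $\lambda\in\Lambda_2$, both $a_0(\lambda)$ and $a_1(\lambda)$ are below $0.3025$. In particular $\sum_{\Lambda_2}e_k(\lambda)\le\frac32z_ku_k$.

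We also have $a_j(\lambda)\le0.91\sqrt{a_j}$ on $\Lambda_2$. For $j\le1$ this follows from $\sqrt{a_j}>1/3$. For $j=2$ put $\xi=h_2\lambda\in(0.45,8/3)$. Then $(\xi-1)^2\le\frac23\max\{1,2\xi-1\}\le\frac23\sqrt{a_2}$, because $\lambda<L/2$. Multiplying over $i$ steps gives

$$\frac1{u_k}\sum_{\Lambda_2}e_k(\lambda)\le\frac32c_1\,0.91^i\Big(\frac{u_{k-i}}{u_k}\Big)^{1/2}+o(1). \tag{16}$$

Suppose that, for constants $K\ge1$ and $c$, every large $k$ has a lag $i\in[K,2K]$ with

$$f_{k-i}-w_k\le(c+o(1))u_k. \tag{17}$$

The left-hand side is at least $u_{k-i}+(w_{k-i}-w_k)-o(u_k)$. Therefore (15) and (16) imply

$$\limsup_kz_k\le\frac{20c}K+\frac32c_1\sqrt c\;0.91^K. \tag{18}$$

It remains to establish (17). Under R1 and R2 we use $f_{k-K}\le T_{k-K}$ and $T_k=f_k+y_ku_k=O(u_k)$. By Lemma 2.1, $\limsup_kT_{k-K}/T_k$ is bounded independently of $K$. So (17) holds for every $K$ with the same $c$, and $z_k\to0$.

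For R3 and R4 put $c_2=1+3c_1$. For large $k$,

$$T_k-w_k\le\big(y_k+1+\tfrac32z_k+o(1)\big)u_k\le c_2u_k.$$

Under R3 this gives (17) with $i=K=M-1$ and $c=c_2$.

Under R4 take $\gamma\ge1/2$ and $K=\lfloor1/(1-\gamma)\rfloor$. The value $T_k$ is a convex combination of $f_k,\dots,f_{k-2K}$ and $C_{k-2K-1}\ge f_{k-2K-1}$. By (15), each of these is at least $w_k-o(u_k)$. The lags $K,\dots,2K$ carry weight at least

$$\gamma^K(1-\gamma^{K+1})\ge\tfrac14(1-e^{-1})>\tfrac17.$$

Hence (17) holds with $c=7c_2$. In both cases the bound (18) is below $\delta$ once $K$ is large in terms of $c_1$ and $\delta$. ■

We call a rule *admissible* if it is R1, R2, R3 with $M\ge M_0$, or R4 with $\gamma\ge\gamma_0$. The thresholds involve neither $n$ nor the eigenvalues below $L$. If $H$ has no low eigenvalue, then $z_k=0$, and we call every rule admissible. Let $p_k$ be the number of long steps among the first $k$.

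**Theorem 3.1.** *Suppose that A1–A4 hold and the rule is admissible. Then $\alpha_k\in\{h_0,h_1\}$ for large $k$, $s_k=p_k+O(1)$, and (2) holds.*

*Proof.* By Lemmas 3.3 and 3.4, eventually $j_k\le1$ and the steps violating the Armijo condition are exactly the long ones. Furthermore,

$$\ln(u_{k+1}/u_k)=W(j_k-\omega)+o(1). \tag{19}$$

Summing and using $f_k\asymp u_k$ gives (2). ■

## 4 Limit of the index

We begin with the rules whose threshold $T_k$ decays slowly.

**Theorem 4.1.** *Suppose that A1–A4 hold. Under R1 and R2, $\mu_k\to\omega$. Under R1, $f_k\asymp\varepsilon_k$. Under R2, if $\omega$ is irrational, then*

$$f_k=k^{-\nu+o(1)},\qquad\nu=1-\frac{a_1-a_0}{b_1W}\in(0,1).$$

*Proof.* Lemmas 3.2 and 3.3 give $f_k\asymp T_k$. By Lemma 2.1, $k^{-1}\ln f_k\to0$, and $f_k\asymp\varepsilon_k$ under R1. Then (2) gives $\mu_k\to\omega$.

Under R2 put $\phi_k=W^{-1}\ln(C_k/(b_1u_k))$. Since $C_{k+1}/C_k\to1$, (19) becomes

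$$\phi_{k+1}=\phi_k+\omega-j_k+o(1). \tag{20}$$

This is asymptotically the rotation of a circle by $\omega$. By Lemma 3.4, $f_k/u_k\to1$. Hence (7) gives $\phi_k\ge-o(1)$ at long steps and $\phi_k\le o(1)$ at short steps. Both kinds occur infinitely often, so by (20) all limit points of $\phi_k$ lie in $[\omega-1,\omega]$.

A sequence whose differences tend to an irrational number is uniformly distributed modulo one [9, Chapter 1, Theorem 3.3]. Applied to $\phi_k+p_k$, this shows that the arithmetic means of $f_k/C_k$ converge to

$$\frac1{b_1}\int_{\omega-1}^\omega e^{-W\phi}\,d\phi=\frac{a_1-a_0}{b_1W}=1-\nu.$$

The integrand is at most $a_1<b_1$, so $\nu\in(0,1)$. For $\Sigma_k=(k+1)C_k$ we have

$$\ln\Sigma_k-\ln\Sigma_{k-1}=\frac{f_k/C_k}{k+1}+O(k^{-2}).$$

Summation by parts gives $\ln\Sigma_k=(1-\nu+o(1))\ln k$. Since $f_k\asymp C_k$, the proof is complete. ■

Thus all tolerance rules have the same limiting index. The theorem also shows that neither the R-linear decay of $\varepsilon_k$ nor the restriction on the averaging weights can be omitted from [8, Theorem 4.3].

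For R3 and R4 put $g_i(r)=e^{W(i\omega-\lfloor(i+1)r\rfloor)}$ and define, respectively,

$$S(r)=\max_{0\le i<M}g_i(r),\qquad S(r)=(1-\gamma)\sum_{i=0}^\infty\gamma^ig_i(r).$$

We need the number $\omega^*$ for which

$$S(r)>b_1\ \text{ if }r<\omega^*,\qquad S(r)<b_1\ \text{ if }r>\omega^*. \tag{21}$$

Under R3 put $\sigma=W^{-1}\ln(b_1/a_1)$ and exclude ties as follows.

**A 5.** *If R3 is used, then $q\omega-\sigma$ is not an integer for $q=1,\dots,M$.*

Then $g_{q-1}(r)\ne b_1$, and $g_{q-1}(r)>b_1$ is equivalent to $qr<\lfloor q\omega-\sigma\rfloor$. Hence $\omega^*$ equals

$$\omega_M=\max_{1\le q\le M}\frac{\lfloor q\omega-\sigma\rfloor}q.$$

For irrational $\omega$ and sufficiently small $\sigma$, this is the Farey fraction of order $M$ immediately below $\omega$. The same best-ratio expression governs the growth of knapsack functions [4].

Under R4 the series is finite exactly when $\gamma e^{W(\omega-r)}<1$, and it is strictly decreasing there. Also $S(\omega)\le a_1<b_1$. So (21) defines a number $\omega^*=\omega_\gamma$ with

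$$0\le W(\omega-\omega_\gamma)\le\ln(1/\gamma). \tag{22}$$

In one variable, $C_k/f_k$ asymptotically follows a map with two affine branches, and this description corresponds to the rotation number formula in [10, Theorem 1].

The low eigenvalues enter through one more number. For low $\lambda$, let $\omega(\lambda)\in[0,\omega)$ be the solution $r$ of

$$a_0(\lambda)^{1-r}a_1(\lambda)^r=a_0^{1-r}a_1^r,$$

with $\omega(\lambda)=0$ if $a_1(\lambda)=0$. This is the frequency of long steps at which $e_k(\lambda)$ and $u_k$ decay equally fast. Let $\omega_H$ be the largest $\omega(\lambda)$, or zero if there is no low eigenvalue.

A quadratic problem is called *generic* if $e_0(\lambda)>0$ and $\beta^i\lambda\ne1$ for all $\lambda\in\Lambda$ and $i\ge0$.

**Theorem 4.2.** *Suppose that A1–A5 hold and an admissible rule R3 or R4 is used. Then*

$$\omega^*\le\liminf_k\mu_k\le\limsup_k\mu_k\le\max\{\omega^*,\omega_H\}.$$

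*For a generic quadratic problem, $\mu_k\to\max\{\omega^*,\omega_H\}$.*

*Proof.* By Theorem 3.1 we may replace $\mu_k$ by $p_k/k$. We examine the iterations at which $p_k-rk$ sets a record.

Let $r<\omega^*$ and suppose that $p_k-rk$ is unbounded below. Then $0<r<1$, and for infinitely many $k$

$$p_{k+1}-p_{k-i}<(i+1)r,\qquad0\le i\le k.$$

Consider large $k$ of this kind. Step $k$ is short, and $p_k-p_{k-i}\le\lfloor(i+1)r\rfloor$. By (19), $u_{k-i}/u_k\ge g_i(r)-o(1)$ for fixed $i$. By (9), $\ell_{k-i}\ge\ell_k-o(u_k)$. Therefore

$$f_{k-i}-\ell_k\ge(g_i(r)-o(1))u_k.$$

It follows that $\liminf(T_k-\ell_k)/u_k\ge S(r)$ along these $k$. This is immediate under R3. Under R4, write $C_k$ as a convex combination of $f_k,\dots,f_{k-m}$ and $C_{k-m-1}\ge\ell_k-o(u_k)$, and then let $m\to\infty$.

However, the rejection of $h_1$ gives $T_k-\ell_k\le(b_1+o(1))u_k$. This contradicts (21) and proves the lower bound.

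Next, let $\max\{\omega^*,\omega_H\}<r<1$ and suppose that $p_k-rk$ is unbounded above. For infinitely many $k$,

$$p_{k+1}-p_{k-i}>(i+1)r,\qquad0\le i\le k.$$

For these $k$ the step is long and $p_k-p_{k-i}\ge\lfloor(i+1)r\rfloor$. Thus $u_{k-i}/u_k\le g_i(r)+o(1)$ for fixed $i$.

Fix $i$ and a low $\lambda$. The ratio $e_l(\lambda)/u_l$ is bounded, and a step $h_j$ multiplies it by $a_j(\lambda)/a_j$, up to an additive $o(1)$. Of the $m$ steps preceding $x_{k-i}$, at least $rm-i-1$ are long. Since $r>\omega(\lambda)$, the product of the corresponding factors tends to zero as $m\to\infty$, uniformly in these $k$. Letting first $k$ and then $m$ grow, we get $e_{k-i}(\lambda)=o(u_{k-i})$. Hence

$$f_{k-i}/u_k\le g_i(r)+o(1).$$

Under R3 this gives $T_k/u_k\le S(r)+o(1)$. Under R4 the same follows by dominated convergence. Indeed, (19) and Lemma 3.2 give, for every $\zeta>0$, a constant $c_\zeta$ such that $|f_{k-i}|/u_k\le c_\zeta e^{\zeta i}g_i(r)$ for all $i\le k$. As $S(r)$ is finite, $\sum_i\gamma^ie^{\zeta i}g_i(r)$ converges for small $\zeta$.

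The acceptance of $h_1$ requires $T_k/u_k\ge b_1-o(1)$. This contradicts (21) and proves the upper bound.

For a generic quadratic and low $\lambda$, the ratio $e_k(\lambda)/u_k$ is eventually a positive constant times

$$\big(a_0(\lambda)/a_0\big)^{k-p_k}\big(a_1(\lambda)/a_1\big)^{p_k}.$$

It is bounded by Lemma 3.2, so $\liminf p_k/k\ge\omega(\lambda)$. This proves the last statement. ■

Since $\omega^*\to\omega>\omega_H$ as the memory grows, the index converges to $\omega^*$ for nonquadratic $f$ too, once the memory is long enough in terms of $H$.

For a generic quadratic, (2) and Theorem 4.2 give the number of iterations per decimal digit:

$$I:=\lim_{k\to\infty}\frac k{\log_{10}(1/f_k)}=\frac{\ln10}W\max\Big\{\frac1{\omega-\omega_H},\ \frac1{\omega-\omega^*}\Big\}. \tag{23}$$

The argument for $p_k/k$ used admissibility only through $j_k\le1$. By (12) and (14), this also holds whenever $a_0b_2>1+(1+\beta^{-1})B$. In that case (23) is valid without any threshold on $M$ or $\gamma$. An example is $\beta=1/2$, $d\equiv10^{-4}$ and $1.7\le t\le1.99$.

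We now estimate the terms in (23). Let $\kappa=L/\min\Lambda$.

**Theorem 4.3.** *Suppose that A1, A3 and A4 hold.*

1) *We have $\omega-\omega_H\asymp1/\kappa$, with constants depending only on $\beta$ and $t$.*

2) *For $0<\gamma<1$,*
$$(1-\omega)(1-a_0)(1-\gamma)\le W(\omega-\omega_\gamma)\le\ln(1/\gamma).$$

3) *For every $M\ge1$ and $K\ge1$ there is a set $E_{M,K}\subset(0,1)$ of measure at most $9/K$ such that, if $\omega\notin E_{M,K}$ and $M\le1/\sigma$, then*
$$\frac1{KM^2}\le\omega-\omega_M\le\frac{K+2}{M^2}.$$

*Proof.* 1) For low $\lambda$,

$$\omega-\omega(\lambda)=\frac{-(1-\omega)\ln a_0(\lambda)-\omega\ln a_1(\lambda)}{W+\ln(a_0(\lambda)/a_1(\lambda))},$$

with the limiting value $\omega$ where $a_1(\lambda)=0$. This is a positive continuous function of $h_0\lambda\in(0,2-t]$, asymptotic at zero to a positive multiple of $h_0\lambda$. So it is of order $\lambda/L$. If there is no low eigenvalue, then $\kappa<t/(2-t)$ and $\omega-\omega_H=\omega$.

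2) The upper bound is (22). For the lower bound apply Theorem 4.2 to $f(x)=Lx^2/2$, for which every rule is admissible. The index tends to $\mu=\max\{\omega_\gamma,0\}\le\omega$. At a short step $f_{k+1}\le a_0C_k$, so

$$C_{k+1}\le\big(1-(1-a_0)(1-\gamma)\big)C_k.$$

Short steps have frequency $1-\mu$, and the other steps do not increase $C_k$. By (2), $W(\omega-\mu)\ge(1-\mu)(1-a_0)(1-\gamma)$, and the claim follows.

3) Let $F(x)$ be the largest fraction not exceeding $x$ with denominator at most $M$. Write $F(\omega-2/M^2)=p/q$ with $M/2<q\le M$, not necessarily in lowest terms. Then $q\omega-p>1/M\ge\sigma$, so

$$F(\omega-2/M^2)\le\omega_M\le F(\omega).$$

The function $x-F(x)$ has period one. There are at most $M^2$ fractions per period, so it is below $1/(KM^2)$ on a set of measure at most $1/K$.

Neighbouring Farey fractions with denominators $q\le q'$ are $1/(qq')$ apart, and $q+q'>M$ [7, Chapter III]. Their gap is thus less than $2/(qM)$, and it exceeds $K/M^2$ only if $q<2M/K$. At most $2q$ gaps per period have an endpoint with denominator $q$. Hence $x-F(x)>K/M^2$ on a set of measure at most $(2M/K)(4/M)=8/K$.

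Take for $E_{M,K}$ the union of the first set and the second set shifted by $2/M^2$ modulo one. ■

Consequently, whenever (23) applies,

$$I\asymp\kappa+\frac1{1-\gamma}\quad\text{for R4 with }\gamma\ge\tfrac12,$$

$$I\asymp\kappa+M^2\quad\text{for R3 with }M\le1/\sigma\text{ and }\omega\notin E_{M,K}.$$

The constants depend only on $\beta$, $t$ and $K$. The number $\omega$ is a smooth function of $t$ with negative derivative, so for large $K$ the exceptional values of $t$ also have small measure. If $d\equiv\eta\to0$, then $\sigma=O(\eta)$, while $M_0$ stays bounded.

The last theorem shows that the inequality $a_0b_2>b_1$, which is A3 corrected for the decrease term, is sharp for Theorem 4.1.

**Theorem 4.4.** *Let $f(x)=Lx^2/2$ satisfy A1, let $x_0\ne0$ and use R2. If $h_2\le1$, $\omega$ is irrational and $a_0b_2<b_1$, then $\limsup_k\mu_k<\omega$.*

*Proof.* Define $\phi_k$ as in Theorem 4.1. It is bounded below because $C_k\ge f_k$. The step is short exactly when $\phi_k<0$, and $j_k\ge2$ exactly when $\phi_k\ge\phi^*=W^{-1}\ln(b_2/b_1)$. The hypothesis says that $\phi^*<\omega$.

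Suppose there are arbitrarily long and late blocks of iterations with $j_k\le1$. On such a block (20) holds, and after a bounded number of steps $\phi_k\in[\omega-1-o(1),\phi^*)$. This interval misses a fixed arc modulo one. But every sufficiently long orbit segment of an irrational rotation meets the middle third of that arc, which is a contradiction.

So there is $K$ such that any $K$ consecutive late steps include one with $j_k\ge2$. The proof of Lemma 2.2 then gives

$$f_k\ge f_0\,e^{-Wk(\omega-\mu_k)}(a_2/a_1)^{k/K-O(1)}.$$

As $f_k$ is bounded, the result follows. ■

## 5 A numerical example

The values below are evaluations of our formulas, not results of experiments. Take $\beta=1/2$, $d\equiv\eta=10^{-4}$ and any quadratic with spectrum in $(1,7]$, $L=7$ and $u_0>0$. Then $t=7/4$, $a_0=9/16$, $a_1=25/4$ and $b_1=6.2507$. There is no low eigenvalue, so every rule is admissible, and

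$$\omega=\frac{\ln(4/3)}{\ln(10/3)}\approx0.2389.$$

| Rule | $\lim\mu_k$ | Iterations per digit |
|---|---|---|
| Armijo (B1) | $0$ | 4.0 |
| Average, $\gamma=0.85$ (B6) | $1/5$ | 24.6 |
| Max, $M=10$ (B4) | $2/9$ | 57.2 |
| Average, $\gamma=0.95$ | $7/31$ | 72.8 |
| Max, $M=20$ | $4/17$ | 262 |
| Max, $M=21$ | $5/21$ | 1127 |
| Tolerance | $\omega$ | sublinear, $f_k\asymp\varepsilon_k$ |
| Mean | $\omega$ | sublinear, $\nu\approx0.622$ |

Table 1: Limiting index and cost for $L=7$

For $\gamma=0.85$ the series $S$ jumps across $b_1$ at $1/5$, from about 6.94 to 4.49. For $\gamma=0.95$ it does so at $7/31$, from about 6.36 to 6.00. The nonmonotone rules have indices within 0.04 of each other but very different costs, because the cost depends on the distance of the index from $\omega$.

## 6 Conclusions

Under A1–A4 and for admissible rules, the nonmonotonicity index of the gradient method determines the linear convergence factor. Slowly decaying tolerances and the arithmetic mean push the index to the rotation number $\omega$, where linear convergence is lost. On generic quadratics the max rule and the average rule stop below $\omega$. In the ranges given by Theorem 4.3, the cost of memory is typically quadratic for the first and linear for the second.

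The answer is not complete for all problems. Outside A3 we have only Lemma 2.2 and Theorem 4.4, and the existence of the limit remains open. When low eigenvalues are present, our thresholds $M_0$ and $\gamma_0$ exceed the values used in practice, although the rate formula (23) needs no threshold on a smaller range of $L$. The results concern the negative gradient with a fixed trial step. The index of the spectral gradient and quasi-Newton directions tested in [8] is a natural subject for further work.
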